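# A Sharp Rank Threshold for Momentum Tangent-Space Projection under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

MoFaSGD projects each gradient onto the tangent space at a truncated SVD of the momentum. This projection is known to be the best member of a three-parameter family. We ask how much any other low-rank compressor could gain over it. We work in the nuclear norm, with i.i.d. Gaussian gradients of arbitrary mean and covariance, and with the tangent space of the exact momentum.

At every rank $k\ge 2r$, the expected residual is at most an absolute constant times the error of the best rank-$r$ approximation of the normalized momentum. No spectral gap is needed. When the mean is nonzero, the averaging window is randomized within a factor of two, and this randomization cannot be dropped. The threshold is exact: for every $r\le k<2r$, the ratio of the two expectations is unbounded. In probability, the worst-case ratio has order $(k+1)/(k+1-r)$.

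The proof rests on a deterministic inequality that applies to any gradient sequence, at a random point inside each momentum update. Finally, MoFaSGD's own recursion does not inherit the guarantee. At every rank $k\ge2$, it can permanently lose the dominant direction of a nearly rank-one momentum.

## 1 Introduction

Low-rank optimizers save memory by compressing a gradient before accumulating it, so the compression is usually chosen before that gradient is seen. GaLore (Zhao et al., 2024) keeps the component of the gradient in a fixed column or row space. MoFaSGD (Mahdavinia & Mahdavi, 2025) takes the leading singular vectors $U,V$ of its momentum estimate and keeps

$$\operatorname{Proj}_{U,V}(G)=UU^\top G+GVV^\top-UU^\top GVV^\top .$$

Its authors support this design in two ways. They observe that the momentum is close to a low-rank matrix. They also prove (their Theorem 4.3) that the coefficients $(1,1,-1)$ and orthonormal factors minimize the residual among maps of this form.

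**Challenges in Bounding the Residual.** Neither fact says that the residual is small. The observation concerns the singular *values* of the current momentum, while the residual concerns its singular *vectors* and a gradient that has not yet arrived. Perturbation theory links the two only through a spectral gap. When noise dominates, the leading singular subspaces of two independent samples can be almost orthogonal.

### Contributions

We study three questions.

- **(Q1)** Does a nearly low-rank momentum force the next gradient to be nearly tangent?
- **(Q2)** How much rank does the tangent projection need to compete with every rank-$r$ compressor?
- **(Q3)** Does the guarantee survive when the momentum is itself built from projected gradients?

For i.i.d. Gaussian gradients and the nuclear norm, the answer to (Q1) is yes, with a randomized decay if the mean is nonzero. In this setting we prove

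$$\text{expected error of any rank-}r\text{ momentum estimate}\ \ge\ c\cdot\text{expected tangent residual at rank }2r,$$

where $c>0$ is absolute and the momentum is suitably normalized (Theorem 4.3). The estimate on the left may use the entire gradient history and a full SVD at every step.

For (Q2), rank $2r$ is necessary in expectation, while rank $(1+\alpha)r$ suffices in probability for any fixed $\alpha>0$ (Theorems 4.3 and 5.1).

The answer to (Q3) is no in general (Theorem 5.3). A bound does hold on the event that the stored factors approximate the exact momentum (Theorem 4.4).

## 2 Related Work

**Subspace Optimization.** He et al. (2024) show that GaLore can fail to converge under noise. Wang et al. (2026) analyze a low-rank momentum method under an assumed bound on the subspace residual. Li et al. (2026) control the singular subspaces of the momentum through a signal-to-noise gap and Wedin's theorem. Thomas (2026) reports that gradient spectra have no gap at practical ranks, and that the leading subspaces are largely redrawn from batch to batch. Random linear sketches also give relative-error low-rank approximations in small memory (Tropp et al., 2017), using a nonlinear reconstruction.

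**Dynamical Low-Rank Approximation.** Tangent projection of a matrix velocity goes back to Koch & Lubich (2007). The error bounds of Kieri et al. (2016) tolerate small singular values, but assume that the normal component of the vector field is small. For a matrix moving along a segment, Theorem 4.5 bounds the normal velocity by singular value tails.

**Spaces of Low-Rank Matrices.** Suppose that all matrices in a real linear space have rank at most $r$. Then the space lies in the tangent space at any of its rank-$r$ elements (Flanders, 1962). This is the zero-error case of (Q1), and it needs no extra rank. Noncommutative Khintchine inequalities (Lust-Piquard & Pisier, 1991; Pisier & Ricard, 2017) split a Gaussian matrix series into row and column parts. They control full Schatten norms, and do not describe the singular vectors of a sample.

**Positioning.** We bound the residual at the sample's own truncated SVD, linearly in the tail, and locate the exact rank at which this becomes possible. Two ideas are borrowed. Interpolating between independent Gaussians is the Maurey–Pisier argument (Pisier, 1986). Bounding the variation of a rational function by its degree is in the spirit of Spijker (1991), and our matrix version uses the classical link between divided differences and the Hilbert transform (see Peller, 2003).

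## 3 Preliminaries

**Notation and Conventions.** Matrices are real and of size $m\times n$ unless stated otherwise, and $1\le r\le k\le\min(m,n)$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. The distance to rank $r$ is

$$\tau_r(X)=\sum_{j>r}\sigma_j(X)=\min_{\operatorname{rank}Y\le r}\|X-Y\|_* .$$

It satisfies

$$\tau_{2r}(X+Y)\le\tau_r(X)+\tau_r(Y),\qquad \sigma_{k+1}(X)\le\frac{\tau_j(X)}{k+1-j}\quad(j\le k).\tag{1}$$

For $U,V$ with orthonormal columns, the residual of the tangent projection is

$$\operatorname{Res}_{U,V}(G)=G-\operatorname{Proj}_{U,V}(G)=(I-UU^\top)G(I-VV^\top).$$

We write $\operatorname{Res}_{k,X}$ when $U,V$ are the top $k$ singular vectors of $X$. Ties are broken by any Borel rule that is invariant under positive scaling.

### Momentum and Its Window

The exact momentum is $M_t=\sum_{i\ge0}\beta^iG_{t-i}$. Its *window* is $\nu=(1+\beta)/(1-\beta)$, and its normalized version is $\bar M_t=\sqrt{1-\beta^2}\,M_t$.

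Let the $G_t$ be independent copies of $\mu+\xi$, where $\xi$ is a centered Gaussian matrix. Then

$$\bar M_t\overset{d}{=}\sqrt\nu\,\mu+\xi .$$

For any seminorm, $\mathbb E\|x\mu+y\xi\|$ is convex and even in each of $x$ and $y$. It is therefore nondecreasing in $|x|$ and in $|y|$. For $|x|\le1$ this gives

$$|x|\,\mathbb E\|\mu+\xi\|\le\mathbb E\|x\mu+\xi\|\le\mathbb E\|\mu+\xi\|.\tag{2}$$

## 4 The Tangent Space of a Low-Rank Momentum

### Definitions and Assumptions

**Assumption 4.1.** The gradients are independent copies of $\mu+\xi$. The matrix $\mu$ is arbitrary, and $\xi$ is centered Gaussian with an arbitrary, possibly singular, $mn\times mn$ covariance.

**Assumption 4.2.** For some $N\ge1$, the window $\nu$ is drawn uniformly from $[N,2N]$, once and independently of the gradients. Thus $\beta=(\nu-1)/(\nu+1)$.

The *risk* of a tangent space is

$$\mathcal R_\nu(U,V)=\mathbb E_\xi\big\|\operatorname{Res}_{U,V}(\sqrt\nu\,\mu+\xi)\big\|_* .$$

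It is the steady-state error of the normalized momentum when future gradients are accumulated in that tangent space. By (2), it also bounds the expected residual of one fresh gradient.

Let $\mathcal R_k$ be the risk at the top $k$ singular vectors of $\bar M_{t-1}$. This is a random variable, and

$$\mathbb E\big[\|\operatorname{Res}_{k,M_{t-1}}(G_t)\|_*\ \big|\ \nu,G_{t-1},G_{t-2},\dots\big]\le\mathcal R_k ,$$

with equality when $\mu=0$. Our benchmarks are

$$\varepsilon_r(\nu)=\mathbb E\,\tau_r(\sqrt\nu\,\mu+\xi),\qquad\bar\varepsilon_r=\max_{\nu\in[N,2N]}\varepsilon_r(\nu).$$

Every rank-$r$ estimate of $\bar M_t$ has expected nuclear error at least $\varepsilon_r(\nu)$, however it is computed. When $\mu=0$, the benchmarks and the law of $\mathcal R_k$ do not depend on $\nu$. In that case Assumption 4.2 is unnecessary.

### Proof Outline

We first study a segment between two nearly low-rank matrices. The normal component of its velocity is the diagonal of an integral kernel. The Hilbert transform bounds the norm of this kernel, and the rank of the velocity bounds its rank. Together these handle ranks somewhat above $2r$.

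To reach $2r$ with an absolute constant, we treat each dyadic scale of singular values separately and pass to the pseudoinverse of the segment. This replaces the rank $2r$ by the number of tail singular values above that scale.

Finally, we take two independent momenta as endpoints. After rescaling, a point on the segment is a momentum with a longer window. Its velocity then contains an independent copy of the noise.

### Results

For $k\ge2r$, put

$$c_{k,r}=\min\Big\{3224,\ 1+\frac{4\pi r}{k+1-2r}\Big\}.$$

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold.*

*(a) If $k\ge2r$, then*

$$\mathbb E\,\mathcal R_k\le\sqrt2\,(1+4c_{k,r})\,\varepsilon_r(N).$$

*The constant is below $2\cdot10^4$ for all $k\ge2r$, and below $79$ for $k\ge3r$.*

*(b) If $k\ge r$ and $0<\delta<1$, then with probability at least $1-\delta$,*

$$\mathcal R_k\le\frac{156}{\delta^2}\cdot\frac{k+1}{k+1-r}\,\bar\varepsilon_r .$$

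An optimizer stores only approximate factors. The next result covers these too.

**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold, and fix $\lambda\ge0$. Let $U,V$ have any number of orthonormal columns, chosen from $\nu$, the gradients before time $t$, and independent randomness. Let $\mathcal E$ be the event*

$$\|(I-UU^\top)\bar M_{t-1}\|_2\le\lambda\quad\text{and}\quad\|\bar M_{t-1}(I-VV^\top)\|_2\le\lambda .$$

*Then for every $r$,*

$$\mathbb E[\mathcal R_\nu(U,V)\mathbf 1_{\mathcal E}]\le39\,r\lambda+8\,\varepsilon_r(N).$$

The event $\mathcal E$ holds whenever $U,V$ are the factors of a matrix within spectral distance $\lambda$ of $\bar M_{t-1}$. Mahdavinia & Mahdavi (2025) bound the momentum error by projection residuals. Theorem 4.4 goes in the opposite direction.

Behind Theorem 4.3(a) is a deterministic inequality.

**Theorem 4.5.** *Let $X_0,X_1$ be any matrices, and let $X_\theta=(1-\theta)X_0+\theta X_1$. For $k\ge2r$,*

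$$\int_0^1\big\|\operatorname{Res}_{k,X_\theta}(X_1-X_0)\big\|_*\,d\theta\le c_{k,r}\big(\tau_r(X_0)+\tau_r(X_1)\big).$$

**Remark 4.6.** Take $X_0=\beta M_{t-1}$ and $X_1=M_t$. For every gradient sequence, including one produced by training, and for $k\ge2r$,

$$\int_0^1\big\|\operatorname{Res}_{k,\,\beta M_{t-1}+\theta G_t}(G_t)\big\|_*\,d\theta\le c_{k,r}\big(\beta\,\tau_r(M_{t-1})+\tau_r(M_t)\big).$$

Here the tangent space has seen part of $G_t$. The Gaussian assumption is what allows us to choose it in advance.

## 5 Lower Bounds and Ablations

### 5.1 The Rank Cannot Be Lowered

**Theorem 5.1.** *The following examples have $\mu=0$ and apply to every $\beta\in[0,1)$.*

*(a) For every $r\le k<2r$, the ratio $\mathbb E\mathcal R_k/\varepsilon_r$ is unbounded over Gaussian laws on $2r\times2r$ matrices.*

*(b) For every $k\ge r$, there is a Gaussian law with $\varepsilon_r>0$ for which, almost surely,*

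$$\mathcal R_k\ge\frac1{\pi^2}\cdot\frac{k+1}{k+1-r}\,\varepsilon_r .$$

Thus the threshold in Theorem 4.3(a) is exact, and the dependence on $k,r$ in Theorem 4.3(b) is optimal. At $k=r$, the worst-case loss in probability has order $r$. The unbounded expectation in part (a) comes from rare steps at which the singular vectors turn quickly.

### 5.2 Ablations

Each of the other ingredients of Theorem 4.3(a) is also needed.

**Proposition 5.2.**

*(a) (Fixed window.) Let $r=2^d$ with $d\ge1$, and let $k\ge r$ and $N\ge1$. There is a Gaussian law with $\bar\varepsilon_r>0$ such that, at the fixed window $\nu=N$,*

$$\mathbb E\mathcal R_k\ge\frac{r}{12k}\sqrt{\log_2r}\;\bar\varepsilon_r .$$

*(b) (One-sided projection.) There is a centered Gaussian law on $n\times n$ matrices with $\varepsilon_2=0$ and the following property. For all $U,V$ with $k$ columns chosen in advance, each of $UU^\top G$, $GVV^\top$ and $UU^\top GVV^\top$ has expected nuclear error at least $\sqrt{2(n-k)/\pi}$.*

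*(c) (Frobenius norm.) If both the residual and the distance to rank $r$ are measured in the Frobenius norm, their expectations can have ratio at least $r/(10\sqrt k)$ for a centered Gaussian law.*

*(d) (Non-Gaussian noise.) There are centered i.i.d. gradients with $\tau_r(M_t)\le\beta^r/(1-\beta)$ for which every rank-$k$ tangent space chosen in advance has expected nuclear residual at least $1/2$.*

### 5.3 The MoFaSGD Recursion

MoFaSGD initializes its estimate from $\operatorname{SVD}_k(G_0)$ and updates it by

$$\hat M_t=\operatorname{SVD}_k\big(\beta\hat M_{t-1}+\operatorname{Proj}_{U_t,V_t}(G_t)\big),\tag{3}$$

where $U_t,V_t$ are the factors of $\hat M_{t-1}$.

**Theorem 5.3.** *For every $k\ge2$, $\beta\in[0,1)$ and $a>0$, there is a centered Gaussian law on $(k+1)\times(k+1)$ matrices with $\varepsilon_1\le ak^{3/2}$ and the following property. Almost surely, the factors in (3) have risk at least $\sqrt{2/\pi}$ at all sufficiently large times.*

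On the same law, the initial tangent space has expected risk $O(ak^{3/2})$. This follows from Theorem 4.3(a), since $G_0$ and $\bar M_t$ have the same distribution. As $a\to0$, updating the subspace by (3) is therefore unboundedly worse than never updating it.

The tracking analysis of Mahdavinia & Mahdavi (2025) uses the inclusion $\operatorname{Range}(U_{t-1})\subseteq\operatorname{Range}(U_t)$. Truncation does not preserve this inclusion, and it fails in our example. We do not rely on that analysis.

## 6 Conclusion

For i.i.d. Gaussian gradients, the tangent space of the exact momentum at rank $2r$ is within a constant factor of every rank-$r$ compressor in expected nuclear error. The window must be randomized if the mean is nonzero. No smaller rank has this property, and the guarantee can be lost when the projection is fed back into the momentum.

**Limitations and Future Directions.** Theorems 4.3 and 4.4 concern compression under a stationary gradient law. They are not convergence theorems for training. We have not optimized the constants. At a fixed window, we do not know whether $\sqrt{\log r}$ is the worst loss for $k=2r$.

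## References

- C. Aliprantis and K. Border. *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.
- H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
- Y. He, P. Li, Y. Hu, C. Chen, and K. Yuan. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289, 2024.
- E. Kieri, C. Lubich, and H. Walach. Discretized dynamical low-rank approximation in the presence of small singular values. *SIAM J. Numer. Anal.*, 2016.
- O. Koch and C. Lubich. Dynamical low-rank approximation. *SIAM J. Matrix Anal. Appl.*, 2007.
- X. Li, Z. Zhang, W. Liu, and H. Bao. Denoise first, orthogonalize later: Understanding momentum in Muon via spectral filtering. arXiv:2606.03899, 2026.
- F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 1991.
- P. Mahdavinia and M. Mahdavi. Low-rank momentum factorization for memory efficient training. *TMLR*, 2025. arXiv:2507.08091.
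- V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, LNM 1206, 1986.
- G. Pisier and É. Ricard. The non-commutative Khintchine inequalities for $0<p<1$. *J. Inst. Math. Jussieu*, 2017.
- M. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT*, 1991.
- N. Thomas. No subspace to track: Non-identifiability and optimizer state in low-rank training. arXiv:2607.05872, 2026.
- J. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*, 2017.
- Z. Wang, J. Liang, R. He, Z. Wang, and T. Tan. Taming momentum: Rethinking optimizer states through low-rank approximation. arXiv:2602.24283, 2026.
- J. Zhao, Z. Zhang, B. Chen, Z. Wang, A. Anandkumar, and Y. Tian. GaLore: Memory-efficient LLM training by gradient low-rank projection. arXiv:2403.03507, 2024.

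## A Proofs and Technical Details

### A.1 Mathematical Tools

We use the classical fact that the operator $Hf(\theta)=\mathrm{p.v.}\int f(\phi)/(\theta-\phi)\,d\phi$ has norm $\pi$ on $L^2(\mathbb R)$. Its norm on vector-valued $L^2$ of an interval is therefore at most $\pi$.

**Lemma A.1.** *Let $J$ be a compact interval. Suppose that*

$$F(\theta)-F(\phi)=(\theta-\phi)\,\Phi(\theta)D\Psi(\phi)\qquad(\theta,\phi\in J),$$

*where $D$ is a fixed matrix and $\Phi,\Psi$ are continuous. Let $A,B$ be Borel matrix functions such that, pointwise,*

$$\|A\|_2,\|B\|_2\le a,\qquad\|AF\|_2,\|FB\|_2\le b .$$

*Put $\kappa=a^2|J|\max\|\Phi\|_2\max\|\Psi\|_2$. Then*

$$\int_J\|AF'B\|_*\,d\theta\le\sum_j\min\{2\pi ab,\ \kappa\,\sigma_j(D)\}.$$

*Proof.* Put $f=A\Phi$ and $g=\Psi B$, so that $AF'B=fDg$. Let $\mathcal T$ be the integral operator with the bounded kernel

$$f(\theta)Dg(\phi)=\frac{(AF)(\theta)\,B(\phi)-A(\theta)\,(FB)(\phi)}{\theta-\phi}.$$

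Each of the two terms is $H$ composed with multiplication operators of norms at most $a$ and $b$. Hence $\|\mathcal T\|\le2\pi ab$.

Define $S_1=\int_J f^\top f$, $S_2=\int_J gg^\top$ and $C=S_1^{1/2}DS_2^{1/2}$. Then $\sigma_j(C)\le\kappa\sigma_j(D)$. For all vectors $x,y$,

$$|x^\top S_1DS_2y|=|\langle fx,\mathcal T(g^\top y)\rangle_{L^2}|\le2\pi ab\,|S_1^{1/2}x|\,|S_2^{1/2}y|.$$

The column and row spaces of $C$ lie in the ranges of $S_1^{1/2}$ and $S_2^{1/2}$, respectively. It follows that $\|C\|_2\le2\pi ab$.

Let $\tilde f=f(S_1^{1/2})^+$ and $\tilde g=(S_2^{1/2})^+g$, where $+$ denotes the pseudoinverse. Then $fDg=\tilde fC\tilde g$ almost everywhere, $\int\tilde f^\top\tilde f\preceq I$, and $\int\tilde g\tilde g^\top\preceq I$. Take an SVD $C=\sum_j\sigma_j(C)x_jy_j^\top$. By Cauchy–Schwarz,

$$\int_J\|fDg\|_*\le\sum_j\sigma_j(C)\int_J|\tilde fx_j|\,|\tilde g^\top y_j|\le\sum_j\sigma_j(C).$$

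The two bounds on $\sigma_j(C)$ complete the proof. ∎

For a segment $X_\theta$, write

$$D=X_1-X_0,\qquad\Theta=\tau_r(X_0)+\tau_r(X_1).$$

Let $P_\theta,Q_\theta$ be Borel families of contractions with $\|P_\theta X_\theta\|_2,\|X_\theta Q_\theta\|_2\le\lambda$. Lemma A.1 with $\Phi=I$ and $\Psi=I$, together with (1), gives

$$\int_0^1\|P_\theta DQ_\theta\|_*\,d\theta\le\sum_j\min\{2\pi\lambda,\sigma_j(D)\}\le4\pi r\lambda+\Theta.\tag{4}$$

### A.2 Proof of Theorem 4.5

By (1), $\sigma_{k+1}(X_\theta)\le\Theta/(k+1-2r)$ for every $\theta$. Apply (4) with this value of $\lambda$ and the projections defining $\operatorname{Res}_{k,X_\theta}$. This gives the constant $1+4\pi r/(k+1-2r)$. It remains to prove the constant $3224$.

**Step 1: dyadic decomposition.** Let $P^\lambda_\theta$ project onto the orthogonal complement of those left singular vectors of $X_\theta$ that have index at most $k$ or singular value above $\lambda$. Define $Q^\lambda_\theta$ in the same way on the right. Then

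$$\|P^\lambda_\theta X_\theta\|_2,\ \|X_\theta Q^\lambda_\theta\|_2\le\lambda .$$

For $\lambda\in2^{\mathbb Z}$, define the linear map

$$\Delta_{\lambda,\theta}(Z)=P^\lambda_\theta ZQ^\lambda_\theta-P^{\lambda/2}_\theta ZQ^{\lambda/2}_\theta .$$

For all large $\lambda$, we have $P^\lambda_\theta DQ^\lambda_\theta=\operatorname{Res}_{k,X_\theta}(D)$ on $[0,1]$. By the first inequality in (4), $\int_0^1\|P^\lambda_\theta DQ^\lambda_\theta\|_*\,d\theta\to0$ as $\lambda\to0$. Telescoping gives

$$\int_0^1\|\operatorname{Res}_{k,X_\theta}(D)\|_*\,d\theta\le\sum_{\lambda\in2^{\mathbb Z}}\int_0^1\|\Delta_{\lambda,\theta}(D)\|_*\,d\theta.\tag{5}$$

Let $d_i$ count the singular values of $X_i$ that are at least $\lambda/4$. Put $\rho=d_0+d_1$ and $s_\lambda=(\rho-k)_+$. Since $k\ge2r$, we have $s_\lambda\le(d_0-r)_++(d_1-r)_+$. Therefore

$$\sum_{\lambda\in2^{\mathbb Z}}\lambda s_\lambda\le\sum_{i=0,1}\ \sum_{j>r}\ \sum_{\lambda\le4\sigma_j(X_i)}\lambda\le8\Theta.\tag{6}$$

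It suffices to bound the $\lambda$-term of (5) by $403\lambda s_\lambda$, because $8\cdot403=3224$. Fix $\lambda$ and write $s=s_\lambda$.

**Step 2: a low-rank segment.** Write the rank-$d_i$ truncated SVD of $X_i$ as $L_iK_i^\top$, with $d_i$ columns in each factor. Its spectral error is strictly less than $\lambda/4$.

Append $\rho$ zero rows and columns to the $X_\theta$ and to the projections. For $\eta>0$, set

$$L=\begin{bmatrix}[L_0\ \ L_1]\\ \eta I_\rho\end{bmatrix},\qquad K=\begin{bmatrix}[K_0\ \ K_1]\\ \eta I_\rho\end{bmatrix},\qquad Y_\theta=L\begin{bmatrix}(1-\theta)I_{d_0}&0\\0&\theta I_{d_1}\end{bmatrix}K^\top .$$

Both $L$ and $K$ have full column rank. For small $\eta$,

$$\|X_\theta-Y_\theta\|_2\le\lambda/4\ \text{ on }[0,1],\qquad\|D-Y'\|_2\le\lambda/2,\tag{7}$$

where $Y'=Y_1-Y_0$.

In particular, $\sigma_{\rho+1}(X_\theta)\le\lambda/4$. So $P^\lambda_\theta-P^{\lambda/2}_\theta$ and $Q^\lambda_\theta-Q^{\lambda/2}_\theta$ are projections of rank at most $s$. Since

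$$\Delta_{\lambda,\theta}(Z)=(P^\lambda_\theta-P^{\lambda/2}_\theta)ZQ^\lambda_\theta+P^{\lambda/2}_\theta Z(Q^\lambda_\theta-Q^{\lambda/2}_\theta),$$

we obtain

$$\|\Delta_{\lambda,\theta}(Z)\|_*\le2\min\{\|Z\|_*,\ s\|Z\|_2\}.\tag{8}$$

We may thus assume $s\ge1$. Note also that $\Delta_{\lambda,\theta}(D)=\Delta_{\lambda,\theta}(P^\lambda_\theta DQ^\lambda_\theta)$, and that this vanishes unless $\sigma_{k+1}(X_\theta)>\lambda/2$.

**Step 3: inversion.** Fix $\delta\in(0,1/2)$. Let $\theta_0,\theta_1$ be the smallest and largest points of

$$\{\theta\in[\delta,1-\delta]:\sigma_{k+1}(X_\theta)\ge\lambda/2\}.$$

If this set has at most one point, the integral over $[\delta,1-\delta]$ is zero. Otherwise put $J=[\theta_0,\theta_1]$. On $(0,1)$, the pseudoinverse of $Y_\theta$ is

$$Z_\theta=(K^\top)^+\begin{bmatrix}(1-\theta)^{-1}I_{d_0}&0\\0&\theta^{-1}I_{d_1}\end{bmatrix}L^+ .$$

Direct multiplication gives $Y'=-Y_\theta Z'_\theta Y_\theta$. Both $Y_\theta Z_\theta$ and $Z_\theta Y_\theta$ are orthogonal projections.

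By (7), $\sigma_{k+1}(Y_{\theta_i})\ge\lambda/4$. The $\rho$ nonzero singular values of $Z_{\theta_i}$ are the reciprocals of those of $Y_{\theta_i}$, so fewer than $s$ of them exceed $4/\lambda$. Hence we can write

$$Z_{\theta_i}=F_i+E_i,\qquad\operatorname{rank}F_i\le s,\qquad\|E_i\|_2\le4/\lambda .$$

The function $\theta(1-\theta)Z_\theta$ is affine. Therefore $Z_\theta=\alpha_0Z_{\theta_0}+\alpha_1Z_{\theta_1}$ on $J$, where

$$\alpha_0=\frac{\theta_0(1-\theta_0)}{\theta_1-\theta_0}\Big(\frac{\theta_1}{\theta}-\frac{1-\theta_1}{1-\theta}\Big),\qquad\alpha_1=\frac{\theta_1(1-\theta_1)}{\theta_1-\theta_0}\Big(\frac{1-\theta_0}{1-\theta}-\frac{\theta_0}{\theta}\Big).$$

On $J$, the function $\alpha_0$ decreases from $1$ to $0$, and $\alpha_1$ increases from $0$ to $1$. Concavity of $\theta(1-\theta)$ gives $\alpha_0+\alpha_1\le1$.

Put $F=\alpha_0F_0+\alpha_1F_1$ and $E=\alpha_0E_0+\alpha_1E_1$. Then

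$$Z_\theta=F+E,\qquad\|E\|_2\le4/\lambda,\qquad\int_J\|E'\|_2\le8/\lambda .$$

Moreover $F=D_0/\theta+D_1/(1-\theta)$, where each $D_i$ is a linear combination of $F_0,F_1$ and so has rank at most $2s$. Thus

$$\frac{F(\theta)-F(\phi)}{\theta-\phi}=\begin{bmatrix}\frac I\theta&\frac I{1-\theta}\end{bmatrix}\begin{bmatrix}-D_0&0\\0&D_1\end{bmatrix}\begin{bmatrix}I/\phi\\ I/(1-\phi)\end{bmatrix},$$

and the middle matrix has rank at most $4s$.

**Step 4: the bound at one scale.** Let $A=P^\lambda_\theta Y_\theta$ and $B=Y_\theta Q^\lambda_\theta$. By (7), both have norm at most $5\lambda/4$. Since $\|AZ_\theta\|_2,\|Z_\theta B\|_2\le1$, we get $\|AF\|_2,\|FB\|_2\le1+5=6$. Lemma A.1 gives

$$\int_J\|AF'B\|_*\le4s\cdot2\pi\cdot\tfrac{5\lambda}4\cdot6=60\pi\lambda s .$$

Now decompose

$$P^\lambda_\theta DQ^\lambda_\theta=-AF'B+\big[P^\lambda_\theta(D-Y')Q^\lambda_\theta-AE'B\big].$$

The spectral norm of the bracket integrates over $J$ to at most $\lambda/2+(5\lambda/4)^2(8/\lambda)=13\lambda$. Apply (8) to the two parts:

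$$\int_\delta^{1-\delta}\|\Delta_{\lambda,\theta}(D)\|_*\,d\theta\le120\pi\lambda s+26\lambda s\le403\lambda s .$$

Let $\delta\to0$, and combine this with (5) and (6). ∎

### A.3 Proofs of Theorems 4.3 and 4.4

Let $X_i=\sqrt N\mu+\xi_i$ for $i=0,1$, where $\xi_0,\xi_1$ are independent copies of $\xi$. Define $X_\theta,D,\Theta$ as above. By (1),

$$\mathbb E\Theta=2\varepsilon_r(N),\qquad\mathbb E\,\tau_{2r}(X_\theta)\le\varepsilon_r(N).\tag{9}$$

Put

$$q=(1-\theta)^2+\theta^2\in[\tfrac12,1],\qquad\nu_\theta=N/q,\qquad w(\theta)=|1-2\theta|/q^2 .$$

Since $|d\nu_\theta/d\theta|=2Nw$ and each half of $[0,1]$ maps onto $[N,2N]$, the function $w$ is a probability density. Under this density, $\nu_\theta$ is uniform on $[N,2N]$.

**Lemma A.2.** *Let $P(\nu,X)$ and $Q(\nu,X)$ be Borel families of contractions, and put*

$$R(\nu,X)=\mathbb E_\xi\|P(\nu,X)(\sqrt\nu\mu+\xi)Q(\nu,X)\|_* .$$

*Let $P_\theta,Q_\theta$ be their values at $(\nu_\theta,X_\theta/\sqrt q)$. Then*

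$$\mathbb E\,R(\nu,\bar M_{t-1})\le\sqrt2\,\mathbb E\!\int_0^1w\,\|P_\theta X_\theta Q_\theta\|_*\,d\theta+2\sqrt2\,\mathbb E\!\int_0^1\|P_\theta DQ_\theta\|_*\,d\theta .$$

*Proof.* For fixed $\theta$, the matrices

$$\zeta=\frac{(1-\theta)\xi_0+\theta\xi_1}{\sqrt q},\qquad\zeta'=\frac{(1-\theta)\xi_1-\theta\xi_0}{\sqrt q}$$

are independent copies of $\xi$. We have $X_\theta/\sqrt q=\sqrt{\nu_\theta}\,\mu+\zeta$, which is distributed as a normalized momentum with window $\nu_\theta$. Also,

$$\sqrt q\,\big[(1-2\theta)\sqrt{\nu_\theta}\,\mu+\zeta'\big]=(1-\theta)X_1-\theta X_0=(1-2\theta)X_\theta+qD .$$

Multiply by $P_\theta$ on the left and $Q_\theta$ on the right, and condition on $\zeta$. Apply (2) to the left-hand side and the triangle inequality to the right-hand side:

$$\sqrt q\,|1-2\theta|\;\mathbb E\,R(\nu_\theta,X_\theta/\sqrt q)\le|1-2\theta|\,\mathbb E\|P_\theta X_\theta Q_\theta\|_*+q\,\mathbb E\|P_\theta DQ_\theta\|_* .$$

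Multiply by $q^{-5/2}$, use $q\ge1/2$, and integrate over $\theta$. ∎

*Proof of Theorem 4.3(a).* Let $P,Q$ be the projections defining $\operatorname{Res}_{k,X}$. Then $\|P_\theta X_\theta Q_\theta\|_*=\tau_k(X_\theta)\le\tau_{2r}(X_\theta)$. Lemma A.2, Theorem 4.5 and (9) give

$$\mathbb E\mathcal R_k\le\sqrt2\,\varepsilon_r(N)+4\sqrt2\,c_{k,r}\,\varepsilon_r(N).\qquad∎$$

*Proof of Theorem 4.4.* For each $(\nu,X)$, choose contractions $P,Q$ that maximize $\mathbb E_\xi\|P(\sqrt\nu\mu+\xi)Q\|_*$ subject to $\|PX\|_2,\|XQ\|_2\le\lambda$. The objective is continuous. The feasible sets contain $(0,0)$, lie in a fixed compact set, and have a closed graph. These conditions give a Borel choice of maximizers, by the measurable maximum theorem (Aliprantis & Border, 2006, Theorem 18.19).

On $\mathcal E$, the pair $(I-UU^\top,I-VV^\top)$ is feasible for $X=\bar M_{t-1}$. Hence $\mathcal R_\nu(U,V)\mathbf 1_{\mathcal E}\le R(\nu,\bar M_{t-1})$.

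We have $\|P_\theta X_\theta\|_2,\|X_\theta Q_\theta\|_2\le\sqrt q\,\lambda\le\lambda$. So (4) applies, and

$$\|P_\theta X_\theta Q_\theta\|_*\le\sum_j\min\{\lambda,\sigma_j(X_\theta)\}\le2r\lambda+\tau_{2r}(X_\theta).$$

Lemma A.2 and (9) now give

$$\mathbb E[\mathcal R_\nu(U,V)\mathbf 1_{\mathcal E}]\le\sqrt2(2+8\pi)\,r\lambda+5\sqrt2\,\varepsilon_r(N)\le39r\lambda+8\varepsilon_r(N).\qquad∎$$

*Proof of Theorem 4.3(b).* Take $\lambda=2\bar\varepsilon_r/(\delta(k+1-r))$. By (1) and Markov's inequality, $\sigma_{k+1}(\bar M_{t-1})\le\lambda$ with probability at least $1-\delta/2$. This is the event $\mathcal E$ for the top $k$ singular vectors. Theorem 4.4 gives

$$\mathbb E[\mathcal R_k\mathbf 1_{\mathcal E}]\le\frac{78}{\delta}\cdot\frac{k+1}{k+1-r}\,\bar\varepsilon_r .$$

A second use of Markov's inequality, at level $\delta/2$, completes the proof. ∎

### A.4 Proofs for Section 5

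Throughout, the $\gamma_i$ are independent standard Gaussians, $\gamma$ is the vector they form, and $\oplus$ denotes a block-diagonal sum.

*Proof of Theorem 5.1(a).* For $0<a\le1$, let

$$\xi=I_r\otimes\begin{bmatrix}x&y\\0&x\end{bmatrix},\qquad x=a\gamma_1,\quad y=\gamma_2 .$$

The block has singular values $\sigma_\pm=\tfrac12\big(\sqrt{4x^2+y^2}\pm|y|\big)$, which are almost surely positive and distinct. Since

$$\sigma_-\le\min\{|x|,x^2/|y|\}\le|x|^{3/2}|y|^{-1/2},$$

we have $0<\varepsilon_r=O(ra^{3/2})$.

Let $(u,v)$ be the singular pair of the block for $\sigma_-$. As $k<2r$, the rank-$k$ truncation discards a pair $(z\otimes u,z\otimes v)$ for some unit vector $z$. Testing a fresh gradient against this pair gives a centered Gaussian with variance at least $(u_1v_2)^2$. Thus $\mathcal R_k\ge\sqrt{2/\pi}\,|u_1v_2|$.

The derivative formula for a simple singular value gives

$$|u_1v_2|=\Big|\frac{\partial\sigma_-}{\partial y}\Big|=\frac12\Big(1-\frac{|y|}{\sqrt{4x^2+y^2}}\Big).$$

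This exceeds $1/4$ when $|y|\le|x|$, an event of probability $(2/\pi)\arctan a\ge a/2$. Hence $\mathbb E\mathcal R_k\ge a/11$, and the ratio diverges as $a\to0$. ∎

*Proof of Theorem 5.1(b).* Put $j=k+1-r$ and $n=r+2j$. Let

$$\xi=\operatorname{diag}\big(\gamma_1\cos(\pi i/n)+\gamma_2\sin(\pi i/n)\big)_{i=1}^n .$$

Almost surely the diagonal entries have distinct nonzero absolute values. The truncation then discards $n-k=j+1$ coordinates. Each diagonal entry of a fresh gradient is standard Gaussian, so $\mathcal R_k=(j+1)\sqrt{2/\pi}$.

The absolute diagonal entries equal $|\gamma|\,|\sin\psi_i|$, where the $\psi_i$ form a grid of spacing $\pi/n$ modulo $\pi$. At least $2j$ grid points lie within $j\pi/n$ of zero. Hence $\tau_r(\xi)\le2\pi|\gamma|j^2/n$. Since $\mathbb E|\gamma|=\sqrt{\pi/2}$,

$$\frac{\mathcal R_k}{\varepsilon_r}\ge\frac n{\pi^2j}\ge\frac{k+1}{\pi^2(k+1-r)}.\qquad∎$$

*Proof of Proposition 5.2.* (a) For $1\le i\le d$, let

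$$\Gamma_i=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(d-i)} .$$

These $r\times r$ matrices are symmetric and traceless. They square to $I$ and anticommute. So $\sum_i\gamma_i\Gamma_i$ has eigenvalues $\pm|\gamma|$, each with multiplicity $r/2$. Set

$$\sqrt N\mu=\sqrt d\,I_r\oplus2I_k,\qquad\xi=\Big(\sum_i\gamma_i\Gamma_i\Big)\oplus0 .$$

Then $0<\bar\varepsilon_r\le2\sqrt2\,k$.

We have $\mathbb E(|\gamma|-\sqrt d)^2\le\mathbb E(|\gamma|^2-d)^2/d=2$. With probability at least $1/2$, therefore, $\big||\gamma|-\sqrt d\big|<2$. On this event, the $(r/2)$-dimensional eigenspace of $\sqrt N\mu+\xi$ for the eigenvalue $\sqrt d-|\gamma|$ is orthogonal to the top $k$ singular vectors.

The matrix $\sqrt N\mu$ acts on that eigenspace as $\sqrt d\,I$. Jensen's inequality gives $\mathcal R_k\ge r\sqrt d/2$ on the event. Thus $\mathbb E\mathcal R_k\ge r\sqrt d/4$, and the claim follows from $8\sqrt2<12$.

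(b) Let $\xi=e_1h^\top+ge_1^\top$, where $g,h$ are independent standard Gaussian vectors. Its rank is at most two. For $P=I-UU^\top$, Jensen's inequality gives

$$\mathbb E\|P\xi\|_*\ge\mathbb E|Pg|\ge\sqrt{2(n-k)/\pi}.$$

Multiplying $\xi-UU^\top\xi$ or $\xi-UU^\top\xi VV^\top$ on the left by $P$ yields $P\xi$, which proves two of the cases. The third follows by transposition.

(c) Let $\xi=\operatorname{diag}(r\gamma_1,\dots,r\gamma_r)\oplus\gamma_0I_k$. Its expected Frobenius distance to rank $r$ is at most $\sqrt{2k/\pi}$.

Since $\Pr(r|\gamma_i|<1)\ge0.48/r$, the event $\min_{i\ge1}r|\gamma_i|<1\le|\gamma_0|$ has probability at least $0.31\,(1-e^{-0.48})>0.1$. On this event, one of the first $r$ coordinates is discarded. The conditional expected Frobenius residual is then at least $r\sqrt{2/\pi}$.

(d) Let $n=4k$ and $G=\pm e_ie_i^\top$, with an independent uniform sign and index. Keeping the $r$ most recent terms of $M_t$ gives $\tau_r(M_t)\le\beta^r/(1-\beta)$. For $P=I-UU^\top$ and $Q=I-VV^\top$,

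$$\|PGQ\|_*=|Pe_i|\,|Qe_i|\ge|Pe_i|^2+|Qe_i|^2-1 .$$

The right-hand side has mean $1-2k/n=1/2$. ∎

*Proof of Theorem 5.3.* Let $G_t=\gamma_t\oplus aZ_t$, where $Z_t$ is an independent $k\times k$ matrix of independent standard Gaussians. Then $\varepsilon_1\le a\,\mathbb E\|Z_t\|_*\le ak^{3/2}$.

Call the state *live* if $e_1$ is a retained singular vector on both sides, and *lost* if $e_1$ is orthogonal to both retained subspaces. The initial state is almost surely live or lost.

In a lost state, the matrix truncated in (3) is $0\oplus\Xi$, with $\Xi$ almost surely invertible. So the state stays lost. Its residual is $\gamma_te_1e_1^\top$, and its risk is $\sqrt{2/\pi}$. It remains to show that a lost state is reached.

A live state has the form $x\oplus U'\Sigma V'^\top$, where $U',V'$ have $k-1$ orthonormal columns. The matrix truncated in (3) is $(\beta x+\gamma_t)\oplus\Xi$, with

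$$\Xi=\beta U'\Sigma V'^\top+a\operatorname{Proj}_{U',V'}(Z_t).$$

In suitable orthonormal bases, $\Xi$ has a Gaussian density on the $k\times k$ matrices whose last diagonal entry is zero. For $k\ge2$ this space contains invertible matrices, so $\Xi$ is almost surely invertible.

Ties between $|\beta x+\gamma_t|$ and a singular value of $\Xi$ have probability zero. The next state is therefore lost if $|\beta x+\gamma_t|<\sigma_k(\Xi)$, and live otherwise.

The probability of this strict inequality is a positive, lower semicontinuous function of $(x,U',\Sigma,V')$. By compactness, it is bounded below on each set $\{\|\hat M_{t-1}\|_F\le b\}$.

Finally, $\|\hat M_t\|_F\le\beta\|\hat M_{t-1}\|_F+\|G_t\|_F$, so $\sup_t\mathbb E\|\hat M_t\|_F<\infty$. Fatou's lemma gives $\liminf_t\|\hat M_t\|_F<\infty$ almost surely. On almost every trajectory that stays live, the conditional probabilities of becoming lost therefore have a divergent sum. By the conditional Borel–Cantelli lemma, such trajectories have probability zero. ∎
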